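\documentclass[twoside,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[The parameter ratio in hierarchical fixed point problems]{An exact convergence criterion and a sharp growth exponent for an iterative projection method for hierarchical fixed point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\{T_n\}$ be a pointwise convergent sequence of nearly nonexpansive mappings in a Hilbert space, and let $\cF$ be its common fixed point set. Karahan and \"{O}zdemir proved the strong convergence of a projection method with two parameters $\alpha_n,\beta_n$ when $\beta_n/\alpha_n\to0$. In that case the hierarchical mapping has no influence on the limit. We remove this restriction. If the ratio is bounded in the mean, the iterates are asymptotic in norm to a projected iteration on $\cF$, and they converge if and only if two explicit variational inequalities have a common solution. If $\beta_n=n^{-b}$, $\beta_n/\alpha_n=n^{g}$, the mappings converge at the rate $n^{-d}$ and their limit has an error bound of order $\theta$, then the method solves the hierarchical fixed point problem for
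\[
0<g<\min\{b/\theta,\ d/(\theta+1)\}.
\]
It can fail for every $g$ above this threshold.
\end{abstract}

\maketitle

\section{Introduction}

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, $P_C$ is the metric projection onto $C$, and $\Fix(T)$ is the fixed point set of a mapping $T$. An operator $F$ is $\eta$-strongly monotone if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ on its domain, and monotone if this holds with $\eta=0$. Given $0\le a_n\to0$, mappings $T_n:C\to H$ form a nearly nonexpansive sequence if
\begin{equation}\label{near}
\|T_nx-T_ny\|\le\|x-y\|+a_n,\qquad x,y\in C,\ n\ge1 .
\end{equation}
For nonexpansive $S$ and $T$, the hierarchical fixed point problem asks for $p\in\Fix(T)$ with
\begin{equation}\label{hier}
\langle p-Sp,q-p\rangle\ge0,\qquad q\in\Fix(T).
\end{equation}

In 2007, Maing\'e and Moudafi \cite{MM} approached \eqref{hier} by the scheme
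\[
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\bigl(\beta_nSx_n+(1-\beta_n)Tx_n\bigr),
\]
where $f$ is a contraction. In 2009, Cianciaruso et al.\ \cite{CMMY} studied a two-step version. In these papers and their successors \cite{YCL,MX,GWC}, the analysis is divided according to whether $\beta_n/\alpha_n$ tends to zero, to a positive number or to infinity. The usual hypotheses in the last case include an error bound $\dist(x,\Fix(T))^\theta\le\kappa\|x-Tx\|$ and the condition $\beta_n^{1+1/\theta}/\alpha_n\to0$. Related results for trilevel optimization are in \cite{SKM}. Sharp parameter thresholds for a different viscosity method were recently obtained by Sulaver \cite{Su}.

In 2014, combining the methods of Sahu et al.\ \cite{SKS} and of Wang and Xu \cite{WX}, Karahan and \"{O}zdemir \cite{KO} considered
\begin{equation}\label{it}
\left\{\begin{aligned}
y_n&=P_C[\beta_nSx_n+(1-\beta_n)x_n],\\
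x_{n+1}&=P_C[\alpha_n\rho Vx_n+(I-\alpha_n\mu F)T_ny_n],
\end{aligned}\right.\qquad x_1\in C .
\end{equation}
Here $V$ is $\gamma$-Lipschitzian, $F$ is $L$-Lipschitzian and $\eta$-strongly monotone, and
\begin{equation}\tag{C}\label{C}
\alpha_n,\beta_n\in[0,1],\qquad \alpha_n\to0,\qquad\beta_n\to0,\qquad\sum\alpha_n=\infty .
\end{equation}
Their hypothesis on the fixed points is
\begin{equation}\tag{H}\label{H}
T_nx\to Tx\quad(x\in C),\qquad \cF:=\bigcap_n\Fix(T_n)=\Fix(T)\ne\emptyset .
\end{equation}
They also require $0<\mu<2\eta/L^2$ and $0\le\rho\gamma<\nu:=1-\sqrt{1-\mu(2\eta-\mu L^2)}$, and that
\[
\beta_n,\quad a_n,\quad|\alpha_n-\alpha_{n-1}|,\quad|\beta_n-\beta_{n-1}|,\quad\sup_{x\in D}\|T_{n+1}x-T_nx\|
\]
be $o(\alpha_n)$, for each bounded $D\subset C$. Their theorem states that $\{x_n\}$ converges strongly to the point $x^*\in\cF$ satisfying
\begin{equation}\label{vi}
\langle(\mu F-\rho V)x^*,q-x^*\rangle\ge0,\qquad q\in\cF .
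\end{equation}
This point does not depend on $S$, and in general it does not solve \eqref{hier}. The reason is the assumption $\beta_n/\alpha_n\to0$.

The purpose of this paper is to describe \eqref{it} without that assumption. Theorem \ref{T1} treats ratios that are bounded in the mean, whether or not they have a limit. It gives a necessary and sufficient condition for convergence in each individual problem. Corollary \ref{K2} shows that boundedness in the mean is exactly what is needed if nothing beyond \eqref{H} is known about the mappings. Theorem \ref{T2} finds the critical exponent for a polynomially growing ratio under an error bound. To our knowledge, both the criterion and this exponent are new.

Several ideas come from earlier work. Lemma \ref{L2} is the nonlinear ergodic argument of Baillon \cite{Ba} and of Brezis and Browder \cite{BB}. Step 4 in the proof of Theorem \ref{T1} follows B\'enilan's comparison of integral solutions \cite{Be}. Tracking of a limiting dynamics on a fixed point set appears in finite dimensional stochastic approximation \cite{MB,SB}. The use of constant anchors as test problems is in the spirit of Aoyama and Kimura \cite{AK}.

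\section{Preliminaries}

We always assume \eqref{near} and \eqref{C}. The operator $F$ is Lipschitzian and $\eta$-strongly monotone on a set containing $C$ and all $T_n(C)$, and $V:C\to H$ is $\gamma$-Lipschitzian. Of the constants we require only
\[
\mu>0,\qquad\rho\ge0,\qquad\sigma:=\mu\eta-\rho\gamma>0 .
\]
Put
\[
A=\mu F-\rho V,\qquad B=I-S,\qquad\lambda_n=\alpha_n+\beta_n .
\]
Then $A$ is $\sigma$-strongly monotone on $C$. We assume that $B:C\to H$ is monotone and Lipschitzian, as it is when $S$ is nonexpansive.

For a nonempty closed convex $K\subset C$ and $0\le\tau<\infty$, let
\[
\Omega_\tau(K)=\{p\in K:\langle Ap+\tau Bp,q-p\rangle\ge0\text{ for all }q\in K\}.
\]
This set is a singleton. Define $\Omega_\infty(K)$ in the same way, with $B$ in place of $A+\tau B$. By Minty's lemma, a point $p\in K$ lies in $\Omega_\infty(K)$ if and only if $\langle Bq,q-p\rangle\ge0$ for all $q\in K$. Hence $\Omega_\infty(K)$ is closed and convex. Under \eqref{H}, $\Omega:=\Omega_\infty(\cF)$ is the solution set of \eqref{hier}. If $\Omega\ne\emptyset$, we write $x^\dagger$ for the unique point of $\Omega_0(\Omega)$.

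A \emph{window} is a finite interval $W=[m,n)$ of positive integers. For a nonnegative sequence $\{c_n\}$, put $c(W)=\sum_{k\in W}c_k$. A sequence of windows $W_j=[m_j,n_j)$ is \emph{admissible} if $m_j\to\infty$ and $\sup_j\alpha(W_j)<\infty$. We call $\{c_n\}$
\begin{itemize}
\item \emph{moderate} if $\sup_jc(W_j)<\infty$ for every admissible $\{W_j\}$;
\item \emph{negligible} if $c(W_j)\to0$ for every admissible $\{W_j\}$.
\end{itemize}
Sequences that are $O(\alpha_n)$ are moderate. Sequences that are $o(\alpha_n)$ or summable are negligible, and so is the product of a moderate sequence and a null sequence. Negligible sequences tend to zero.

Partition the positive integers into consecutive windows with $1\le\alpha(W)\le2$, called \emph{blocks}. A window $W$ meets at most $\alpha(W)+2$ blocks. So $\{c_n\}$ is moderate if and only if, for some $M$,
\begin{equation}\label{mod}
c(W)\le M(1+\alpha(W))\quad\text{for all windows }W .
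\end{equation}

The \emph{lower and upper mean ratios} $\tau_-$ and $\tau_+$ are the infimum and the supremum of all limits
\[
\lim_j\beta(W_j)/\alpha(W_j)\in[0,\infty]
\]
along admissible sequences with $\inf_j\lambda(W_j)>0$. If $\beta_n/\alpha_n\to\tau$, then $\tau_-=\tau_+=\tau$. If $\tau_+<\infty$, then $\{\beta_n\}$ is moderate, and this in turn implies $\tau_-<\infty$. Also, $\tau_+=0$ if and only if $\{\beta_n\}$ is negligible.

The first lemma is a variant of a standard one (cf.\ \cite{XK}).

\begin{lemma}\label{L1}
Let $s_n,c_n\ge0$ and $\kappa>0$, and let $\{\eps_n\}$ be negligible.
\begin{enumerate}
\item[(i)] Suppose $s_{n+1}\le(1-\kappa\alpha_n+\eps_n)s_n+c_n$ for large $n$. Then $\{s_n\}$ is bounded if $\{c_n\}$ is moderate, and $s_n\to0$ if $\{c_n\}$ is negligible.
\item[(ii)] Suppose $s_{n+1}\ge(1-\alpha_n/2)(s_n+c_n)$ for all $n$. Then $\{c_n\}$ is moderate if $\{s_n\}$ is bounded, and negligible if $s_n\to0$.
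\end{enumerate}
\end{lemma}

\begin{proof}
Let $W=[m,n)$ with $m$ large. In (i) we have $s_n\le e^{\eps(W)}(e^{-\kappa\alpha(W)}s_m+c(W))$. Apply this first to the blocks and then to their initial segments. In (ii) we have $s_n\ge e^{-\alpha(W)}c(W)$.
\end{proof}

\begin{lemma}\label{L2}
Assume \eqref{H}. Let $0\le c_n\to0$ with $\{|c_{n+1}-c_n|\}$ negligible, and let $\{W_j\}$ be admissible with $\inf_jc(W_j)>0$. Let $\{\xi_n\}\subset C$ be bounded with $\xi_{n+1}-P_CT_n\xi_n\to0$. Then the means
\[
\frac1{c(W_j)}\sum_{n\in W_j}c_n\xi_n\quad\text{and}\quad\frac1{c(W_j)}\sum_{n\in W_j}c_n\xi_{n+1}
\]
have the same weak cluster points, and these belong to $\cF$.
\end{lemma}

\begin{proof}
Summation by parts gives $\sum_{W_j}c_n(b_{n+1}-b_n)\to0$ for every bounded sequence $\{b_n\}$ of scalars or vectors. This proves the first assertion.

Let $v\in C$ be a weak cluster point and put $v'=P_CTv$. Since $\|\xi_{n+1}-v'\|\le\|\xi_n-v\|+o(1)$, the same observation yields
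\[
\limsup_j\frac1{c(W_j)}\sum_{n\in W_j}c_n\bigl(\|\xi_n-v'\|^2-\|\xi_n-v\|^2\bigr)\le0 .
\]
The identity
\begin{equation}\label{id}
\|\xi-v'\|^2-\|\xi-v\|^2=\|v-v'\|^2+2\langle\xi-v,v-v'\rangle
\end{equation}
now shows that $v=v'=P_CTv$. As $T$ is nonexpansive, any $q\in\cF$ satisfies
\[
\|v-q\|^2+\|Tv-v\|^2\le\|Tv-q\|^2\le\|v-q\|^2 .
\]
Thus $Tv=v$.
\end{proof}

We shall need Theorem \ref{T1} both for the set $\cF$ and for the set $\Omega$. We therefore isolate the two properties of a set $K\subset C$ that it uses. They are modelled on the two halves of Mosco convergence. A \emph{pseudo-orbit} is a bounded sequence $\{\xi_n\}\subset C$ for which $\{\|\xi_{n+1}-P_CT_n\xi_n\|\}$ is null and moderate.

\begin{enumerate}
\item[(M1)] Each $q\in K$ is the strong limit of a sequence $\{q_n\}\subset C$ for which $\{\|T_nq_n-q_{n+1}\|\}$ is negligible.
\item[(M2)] For every pseudo-orbit $\{\xi_n\}$ and every admissible $\{W_j\}$, each of the sequences
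\begin{equation}\label{means}
\frac1{\alpha(W_j)}\sum_{n\in W_j}\alpha_n\xi_{n+1},\qquad\frac1{\beta(W_j)}\sum_{n\in W_j}\beta_n\xi_n
\end{equation}
has all its weak cluster points in $K$, provided its denominators are bounded away from zero.
\end{enumerate}

\section{Main Results}

We begin with ratios that are bounded in the mean.

\begin{theorem}\label{T1}
Let $\{a_n\}$ be negligible, let $\{\beta_n\}$ be moderate, and let $K\subset C$ be nonempty, closed and convex. Let $\{x_n\}$ be generated by \eqref{it}, and let
\begin{equation}\label{red}
z_1\in K,\qquad z_{n+1}=P_K[z_n-\alpha_nAz_n-\beta_nBz_n].
\end{equation}
If \textup{(M1)} and \textup{(M2)} hold, then
\begin{enumerate}
\item[(i)] $\{x_n\}$ is relatively compact in norm, and $\|x_n-z_n\|\to0$;
\item[(ii)] $\{x_n\}$ converges strongly to $p$ if and only if $p\in\Omega_{\tau_-}(K)\cap\Omega_{\tau_+}(K)$.
\end{enumerate}
Conversely, suppose that each $T_n$ maps $C$ into $C$ and that $\|x_n-z_n\|\to0$ for all choices of $S,V,F,\mu,\rho,x_1,z_1$. Then \textup{(M1)} and \textup{(M2)} hold.
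\end{theorem}

\begin{proof}
Write $u_n=T_ny_n$. There are six steps, and the first five assume (M1) and (M2).

\textbf{Step 1.} \emph{The sequence $\{x_n\}$ is a pseudo-orbit.}
Write \eqref{it} as $x_{n+1}=\Phi_nx_n$. Expanding squares shows that $I-\beta_nB$ and $I-\alpha_n\mu F$ have Lipschitz constants $1+O(\beta_n^2)$ and $1-\mu\eta\alpha_n+O(\alpha_n^2)$. Hence, for large $n$,
\begin{equation}\label{stab}
\|\Phi_nx-\Phi_nx'\|\le\bigl(1-\sigma\alpha_n+O(\lambda_n^2)\bigr)\|x-x'\|+a_n,\qquad x,x'\in C .
\end{equation}
Take $q\in K$ and $\{q_n\}$ as in (M1), and put $e_n=a_n+\|T_nq_n-q_{n+1}\|$. Then $\|\Phi_nq_n-q_{n+1}\|\le e_n+O(\lambda_n)$. The sequences $\{e_n\}$ and $\{\lambda_n^2\}$ are negligible and $\{\lambda_n\}$ is moderate. So $d_n:=\|x_n-q_n\|$ is bounded, by Lemma \ref{L1}.

Therefore $\{x_n\}$, $\{y_n\}$ and $\{u_n\}$ are bounded. Let $M$ bound $\|Bx_n\|$ and $\|\mu Fu_n-\rho Vx_n\|$. Then $\|x_{n+1}-P_CT_nx_n\|\le M\lambda_n+a_n$, as required.

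\textbf{Step 2.} \emph{For every $q\in K$ and every admissible sequence $W_j=[m_j,n_j)$, the following hold as $j\to\infty$:}
\begin{align}
\|x_{n_j}-q\|&\le\|x_{m_j}-q\|+M\lambda(W_j)+o(1),\label{F}\\
\|x_{n_j}-q\|^2&\le\|x_{m_j}-q\|^2-2\sum_{n\in W_j}\alpha_n\langle\mu Fx_{n+1}-\rho Vx_n,x_{n+1}-q\rangle\notag\\
&\qquad-2\sum_{n\in W_j}\beta_n\langle Bx_n,x_n-q\rangle+o(1),\label{E}\\
\|x_{n_j}-q\|^2&\le\|x_{m_j}-q\|^2-2\sigma\sum_{n\in W_j}\alpha_n\|x_{n+1}-q\|^2\notag\\
&\qquad-2\sum_{n\in W_j}\bigl(\alpha_n\langle Aq,x_{n+1}-q\rangle+\beta_n\langle Bq,x_n-q\rangle\bigr)+o(1).\label{E2}
\end{align}
Summing $d_{n+1}\le d_n+M\lambda_n+e_n$ gives \eqref{F}. Next,
\begin{align*}
\|y_n-q_n\|^2&\le d_n^2-2\beta_n\langle Bx_n,x_n-q_n\rangle+M^2\beta_n^2,\\
\|u_n-q_{n+1}\|^2&\le\|y_n-q_n\|^2+O(e_n),\\
d_{n+1}^2&\le\|u_n-q_{n+1}\|^2-\|u_n-x_{n+1}\|^2\\
&\qquad-2\alpha_n\langle\mu Fu_n-\rho Vx_n,x_{n+1}-q_{n+1}\rangle,
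\end{align*}
the last by the variational characterization of $P_C$. Replacing $Fu_n$ by $Fx_{n+1}$ costs at most $O(\alpha_n)\|u_n-x_{n+1}\|\le\|u_n-x_{n+1}\|^2+O(\alpha_n^2)$. Replacing $q_n$ and $q_{n+1}$ by $q$ in the inner products costs $o(\lambda_n)$. Summation gives \eqref{E}.

Since $\{d_n\}$ is bounded and $\{(d_{n+1}-d_n)^+\}$ is moderate, $\{|d_{n+1}-d_n|\}$ is moderate. So $\{\alpha_n|d_{n+1}-d_n|\}$ is negligible. Moreover,
\begin{align*}
\langle\mu Fx_{n+1}-\rho Vx_n-Aq,x_{n+1}-q\rangle
&\ge\mu\eta\|x_{n+1}-q\|^2-\rho\gamma\|x_n-q\|\,\|x_{n+1}-q\|\\
&\ge\sigma\|x_{n+1}-q\|^2-O(|d_{n+1}-d_n|)-o(1).
\end{align*}
Together with \eqref{E} and the monotonicity of $B$, this proves \eqref{E2}.

The sequence $\{z_n\}$ has the same properties. The mapping in \eqref{red} satisfies \eqref{stab} with $a_n=0$, and it moves a given $q\in K$ by $O(\lambda_n)$. So $\{z_n\}$ is bounded and $\|z_{n+1}-z_n\|=O(\lambda_n)$. Also,
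\[
\|z_{n+1}-q\|^2\le\|z_n-q\|^2-2\langle\alpha_nAz_n+\beta_nBz_n,z_n-q\rangle+O(\lambda_n^2).
\]
Thus \eqref{F}--\eqref{E2} hold for $\{z_n\}$, after enlarging $M$.

\textbf{Step 3.} \emph{Both sequences are relatively compact, and their cluster points lie in $K$.}
Take any subsequence $\{x_{n_j}\}$ that converges weakly and whose norms converge. It suffices to show that it converges strongly to a point of $K$.

Fix $h\in(0,1)$ and put $n_j^0=n_j$. Going backwards, let $n_j^{i+1}$ be the largest index for which $W_j^i=[n_j^{i+1},n_j^i)$ satisfies $\lambda(W_j^i)\ge h$. For each $i\ge0$, these windows exist for large $j$, form an admissible sequence, and satisfy $\lambda(W_j^i)\to h$. After a diagonal extraction we may assume, for every $i$, that
\begin{itemize}
\item $x_{n_j^i}$ converges weakly to some $w_i$, and its norm converges;
\item $\alpha(W_j^i)\to s_i$ and $\beta(W_j^i)\to t_i$, where $s_i+t_i=h$;
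\item the first mean in \eqref{means}, formed with $\{x_n\}$ and $W_j^i$, converges weakly if $s_i>0$, and so does the second if $t_i>0$.
\end{itemize}
The limits of these means lie in $K$ by (M2). The function
\[
\phi_i(q)=\lim_j\|x_{n_j^i}-q\|^2=\|w_i-q\|^2+\text{const}
\]
attains its minimum $r_i$ over $K$ at $p_i=P_Kw_i$. The number $r_0$ does not depend on $h$, and we must show that $r_0=0$.

All the points just introduced lie in a bounded set independent of $i$ and $h$. Consequently the $r_i$ are uniformly bounded, and the constants below are independent of $i$ and $h$. Subwindows of admissible windows are admissible, so \eqref{F} holds uniformly over them. For each $q\in K$ in our bounded set, it gives
\begin{equation}\label{sand}
\phi_i(q)-M_1h-o(1)\le\|x_n-q\|^2\le\phi_{i+1}(q)+M_1h+o(1),
\end{equation}
uniformly for $n_j^{i+1}\le n\le n_j^i$.

Let $v$ be the limit of either mean over $W_j^i$. Average \eqref{id} with $v'=p_{i+1}$, and use \eqref{sand} and $\phi_i(v)\ge r_i$. The result is
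\[
\|v-p_{i+1}\|^2\le D_i:=r_{i+1}-r_i+2M_1h .
\]
Now take $q=p_{i+1}$ in \eqref{E2} and use the lower bound in \eqref{sand}. This gives
\[
r_i\le\phi_i(p_{i+1})\le r_{i+1}-2\sigma s_i(r_i-M_1h)+2M_2h\sqrt{D_i},
\]
where $M_2$ bounds $\|Ap_{i+1}\|$ and $\|Bp_{i+1}\|$. Since $2M_2h\sqrt{D_i}\le\sqrt h\,D_i+M_2^2h^{3/2}$, we obtain
\[
2\sigma s_ir_i\le(1+\sqrt h)(r_{i+1}-r_i)+O(h^{3/2}).
\]
Dividing by $1+\sqrt h\le2$ yields
\begin{equation}\label{rec}
(1+\sigma s_i)r_i\le r_{i+1}+O(h^{3/2}).
\end{equation}
Hence, for every $N$,
\[
r_0\le\frac{r_N}{1+\sigma\sum_{i<N}s_i}+O(Nh^{3/2}).
\]
By \eqref{mod} for $\{\lambda_n\}$, we have $Nh\le M_3(1+\sum_{i<N}s_i)$. Choose $h=k^{-4}$ and $N=k^5$, and let $k\to\infty$. It follows that $r_0=0$.

The same proof applies to $\{z_n\}$, whose means lie in $K$ by convexity.

\textbf{Step 4.} \emph{If $\{x_n\}$ and $\{x_n'\}$ are relatively compact sequences in $C$, have their cluster points in $K$ and satisfy \eqref{F} and \eqref{E}, then $\|x_n-x_n'\|\to0$.}
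Choose $n_j\to\infty$ along which $\limsup_n\|x_n-x_n'\|$ is attained, and construct $W_j^i$, $s_i$, $t_i$ as in Step 3. We may assume that $x_{n_j^i}\to p_i\in K$ and $x'_{n_j^i}\to p_i'\in K$. By \eqref{F}, for $n_j^{i+1}\le n\le n_j^i$ the two sequences stay within $O(h)+o(1)$ of $p_{i+1}$ and $p'_{i+1}$ respectively.

Put $G=s_iA+t_iB$. Apply \eqref{E} to $\{x_n\}$ with $q=p'_{i+1}$, and to $\{x'_n\}$ with $q=p_i$. Since $F$, $V$ and $B$ are Lipschitzian, we get
\begin{align*}
\|p_i-p'_{i+1}\|^2&\le\|p_{i+1}-p'_{i+1}\|^2-2\langle Gp_{i+1},p_{i+1}-p'_{i+1}\rangle+O(h^2),\\
\|p'_i-p_i\|^2&\le\|p'_{i+1}-p_i\|^2-2\langle Gp'_{i+1},p'_{i+1}-p_{i+1}\rangle+O(h^2).
\end{align*}
Adding these, we see that $\Delta_i=\|p_i-p_i'\|^2$ satisfies $\Delta_i\le(1-2\sigma s_i)\Delta_{i+1}+O(h^2)$. So $\Delta_i$ obeys \eqref{rec}, and $\Delta_0=0$ as before. Taking $x_n'=z_n$ proves (i).

\textbf{Step 5.} \emph{Proof of} (ii).
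Let $p\in K$. The constant sequence $p$ satisfies \eqref{F}. It satisfies \eqref{E} if and only if
\[
\langle sAp+tBp,q-p\rangle\ge0,\qquad q\in K,
\]
for every limit $(s,t)$ of $(\alpha(W_j),\beta(W_j))$ along an admissible sequence. The pairs $(s,t)\in[0,\infty)^2$ for which this inequality holds form a closed convex cone. So the condition is equivalent to $p\in\Omega_{\tau_-}(K)\cap\Omega_{\tau_+}(K)$.

If the condition holds, Step 4 gives $x_n\to p$. Conversely, if $x_n\to p$, then $p\in K$, and \eqref{E} passes from $\{x_n\}$ to the constant sequence because $\lambda(W_j)$ is bounded.

\textbf{Step 6.} \emph{Necessity of} (M1) \emph{and} (M2).
Let $p\in K$, and let $w,w'$ belong to the normal cone of $K$ at $p$. Choose $F=I$, $\mu=\rho=1$, $V\equiv p+w$, $Sx=x+w'$ and $z_1=p$. Then $z_n=p$ for all $n$, so $x_n\to p$. Since $u_n\in C$,
\[
\|x_{n+1}-u_n\|\le\alpha_n\|p+w-u_n\|\le O(\alpha_n)+\alpha_n\|x_{n+1}-u_n\| .
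\]
Thus $u_n\to p$. For $w=w'=0$, the first inequality gives $\|x_{n+1}-T_nx_n\|=o(\alpha_n)$. This proves (M1).

Let $\{\xi_n\}$ be a pseudo-orbit, let $e_n'=a_n+\|\xi_{n+1}-T_n\xi_n\|$, and let $R>\sup_n\|\xi_n-p\|$. For large $n$,
\begin{align*}
\|y_n-\xi_n\|^2&\le\|x_n-\xi_n\|^2-2\beta_n\langle w',\xi_n-p\rangle+o(\beta_n),\\
\|u_n-\xi_{n+1}\|^2&\le\|y_n-\xi_n\|^2+2Re'_n,\\
\|x_{n+1}-\xi_{n+1}\|^2&\le\|u_n-\xi_{n+1}\|^2-2\alpha_n\langle w,\xi_{n+1}-p\rangle+o(\alpha_n).
\end{align*}
Summing over admissible windows gives
\[
\limsup_j\sum_{n\in W_j}\bigl(\alpha_n\langle w,\xi_{n+1}-p\rangle+\beta_n\langle w',\xi_n-p\rangle\bigr)\le\tfrac12R^2+R\sup_je'(W_j).
\]
The right side is finite and independent of $w,w'$. Let $v$ be a weak cluster point of the first mean in \eqref{means}. Take $p=P_Kv$, $w=k(v-p)$ and $w'=0$. Then $k\|v-p\|^2\inf_j\alpha(W_j)$ stays bounded as $k\to\infty$, so $v\in K$. For the second mean, exchange $w$ and $w'$.
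\end{proof}

We now return to the setting of \cite{KO}. Its conditions on the variation of the parameters are kept in the weaker form
\begin{equation}\tag{V}\label{V}
\{|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|\}\text{ is negligible.}
\end{equation}

\begin{corollary}\label{K1}
Assume \eqref{H} and \eqref{V}. Let $\{a_n\}$ be negligible and let $\{\beta_n\}$ be moderate. Then conclusions \textup{(i)} and \textup{(ii)} of Theorem \ref{T1} hold with $K=\cF$. In particular, $\{x_n\}$ converges strongly if and only if $\Omega_{\tau_-}(\cF)\cap\Omega_{\tau_+}(\cF)\ne\emptyset$.
\end{corollary}

\begin{proof}
Constant sequences give (M1), and Lemma \ref{L2} gives (M2).
\end{proof}

In the next statement, a \emph{problem} is any choice of space, set, mappings, constants and initial point that satisfies \eqref{H} and the assumptions of Section 2.

\begin{corollary}\label{K2}
Fix $\{a_n\}$, $\{\alpha_n\}$ and $\{\beta_n\}$, and assume \eqref{V}.
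\begin{enumerate}
\item[(i)] $\dist(x_n,\cF)\to0$ in every problem if and only if $\{a_n\}$ is negligible and $\{\beta_n\}$ is moderate.
\item[(ii)] $\{x_n\}$ converges strongly to a point of $\cF$ in every problem if and only if $\{a_n\}$ is negligible and $\tau_-=\tau_+<\infty$.
\item[(iii)] $\{x_n\}$ converges strongly to the solution of \eqref{vi} in every problem if and only if $\{a_n\}$ and $\{\beta_n\}$ are negligible.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency follows from Corollary \ref{K1}. For necessity, take $C=H$, $V=0$, $F=I$ and $\mu=1/2$.

On $\mathbb R$, let $S=I$, $T_nx=-x-\frac12a_n\operatorname{sgn}x$ and $x_1=1$. Then $\cF=\{0\}$ and $|x_{n+1}|=(1-\alpha_n/2)(|x_n|+a_n/2)$. By Lemma \ref{L1}(ii), $\{a_n\}$ must be negligible.

Suppose $\{\beta_n\}$ is not moderate. Choose disjoint admissible windows with $\beta(W_j)\ge(j+1)^2$. Put $\eps_n=1/(j+1)$ on $W_j$, and $\eps_n=0$ elsewhere. On $\mathbb R^2$, let $v_n=(\eps_n,(-1)^n\sqrt{1-\eps_n^2})$, and let $T_n$ be the rotation taking $v_n$ to $v_{n+1}$. Then $T_n\to-I$ and $\cF=\{0\}$. With $Sx=x+(1,0)$ and $x_1=0$,
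\[
\langle x_{n+1},v_{n+1}\rangle=(1-\alpha_n/2)\bigl(\langle x_n,v_n\rangle+\beta_n\eps_n\bigr).
\]
Since $\{\beta_n\eps_n\}$ is not moderate, $\{x_n\}$ is unbounded by Lemma \ref{L1}(ii). This proves (i).

Finally, on $\mathbb R$ let $T_n=I$ and $Sx=x+1$. Here $\Omega_\tau(\cF)=\{2\tau\}$ for $\tau<\infty$, and $\Omega_\infty(\cF)=\emptyset$. Now (ii) and (iii) follow from (i) and Corollary \ref{K1}.
\end{proof}

So no choice with $\beta_n/\alpha_n\to\infty$ works for all problems. For each solvable hierarchical problem, however, sufficiently slow growth does work, even without an error bound.

\begin{corollary}\label{K3}
Assume \eqref{H} and $\Omega\ne\emptyset$, and let $\{a_n\}$ and $\{|\alpha_{n+1}-\alpha_n|\}$ be negligible. There is a sequence $\bar\tau_n\to\infty$, depending on the problem, with the following property. If $\beta_n=\tau_n\alpha_n$, where $\tau_n\to\infty$, $\tau_n\le\bar\tau_n$ for large $n$, and $\{|\tau_{n+1}-\tau_n|\}$ is negligible, then $x_n\to x^\dagger$.
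\end{corollary}

\begin{proof}
Write $\Omega_\tau(\cF)=\{p_\tau\}$. We recall Browder's argument \cite{Br} that $p_\tau\to x^\dagger$ as $\tau\to\infty$. Since $\langle Bp_\tau,p_\tau-x^\dagger\rangle\ge0$, we have
\[
\sigma\|p_\tau-x^\dagger\|^2\le\langle Ax^\dagger,x^\dagger-p_\tau\rangle .
\]
So $p_\tau$ is bounded, and $\langle Bq,p_\tau-q\rangle\le\tau^{-1}\langle Ap_\tau,q-p_\tau\rangle\to0$ for $q\in\cF$. Hence its weak cluster points lie in $\Omega$, and the displayed inequality gives $p_\tau\to x^\dagger$.

Let $\{x_n^k\}$ be generated by \eqref{it} with $\beta_n=\min\{1,\sqrt k\,\alpha_n\}$. By Corollary \ref{K1}, there are $N_1<N_2<\cdots$ such that $\|x_n^k-p_{\sqrt k}\|\le1/k$ and $\alpha_n\le k^{-2}$ for $n\ge N_k$. Put $\bar\tau_n=\sqrt k$ on $[N_k,N_{k+1})$.

Let $\{\tau_n\}$ be as stated, so that $\lambda_n^2=o(\alpha_n)$. On each sufficiently late block $[m,m')$, put $k=\lfloor\tau_m^2\rfloor$ and $w_n=x_n^k$. Since $m\ge N_k$, we have $w_n\to x^\dagger$. The maximum of $|\tau_n-\sqrt k|$ over the block tends to zero. Therefore $\|\Phi_nw_n-w_{n+1}\|\le o(\alpha_n)+a_n$, apart from an extra term $\|x^k_{m'}-w_{m'}\|=o(1)$ at the last index of each block. These errors are negligible. Estimate \eqref{stab} does not require $\{\beta_n\}$ to be moderate, so Lemma \ref{L1} gives $\|x_n-w_n\|\to0$.
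\end{proof}

Our second theorem determines how fast the ratio may grow under an error bound.

\begin{theorem}\label{T2}
Let $\theta\ge1$ and $b,g,d>0$ with $b+g\le1$, and put
\[
\beta_n=n^{-b},\qquad\alpha_n=n^{-b-g},\qquad g^*=\min\Bigl\{\frac b\theta,\frac d{\theta+1}\Bigr\}.
\]
Assume \eqref{H}. Let each $T_n$ map $C$ into $C$, let $\{a_n\}$ be negligible, let $S$ be nonexpansive, and let $\Omega\ne\emptyset$. Suppose that for every bounded $D\subset C$ there is $\kappa$ such that
\begin{equation}\label{eb}
\dist(x,\cF)^\theta\le\kappa\|x-Tx\|,\qquad\|T_nx-Tx\|\le\kappa n^{-d}\qquad(x\in D,\ n\ge1).
\end{equation}
\begin{enumerate}
\item[(i)] If $g<g^*$, then $\{x_n\}$ converges strongly to $x^\dagger$.
\item[(ii)] If $g>g^*$ or $g=b/\theta$, there is a problem satisfying all these hypotheses, with $C$ bounded and $a_n=0$, in which $\{x_n\}$ does not converge strongly to $x^\dagger$ for any initial point.
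\end{enumerate}
\end{theorem}

\begin{proof}
The mappings $U_n=T_nP_C(I-\beta_nB)$ satisfy \eqref{near}. The iteration \eqref{it} is unchanged if $T_n$ is replaced by $U_n$ and the parameter in its first line by $0$. By Theorem \ref{T1}, part (i) follows once (M1) and (M2) are verified for $\{U_n\}$ and $K=\Omega$. Only the first mean in \eqref{means} is then involved. Steps 1--3 do this, and Steps 4 and 5 prove (ii).

\textbf{Step 1.} \emph{Verification of} (M2).
Let $\{\xi_n\}$ be a pseudo-orbit of $\{U_n\}$, and put $e_n=a_n+\|\xi_{n+1}-U_n\xi_n\|$. Then $\xi_{n+1}-T_n\xi_n\to0$. By Lemma \ref{L2}, any weak cluster point $v$ of the means lies in $\cF$, and we may replace $\xi_{n+1}$ by $\xi_n$ in them. For $q\in\cF$, the monotonicity of $B$ gives
\[
2\beta_n\langle Bq,\xi_n-q\rangle\le\|\xi_n-q\|^2-\|\xi_{n+1}-q\|^2+O(\beta_n^2+e_n).
\]
Multiply by the decreasing sequence $n^{-g}$ and sum over $W_j=[m_j,n_j)$. We get
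\[
2\sum_{n\in W_j}\alpha_n\langle Bq,\xi_n-q\rangle\le m_j^{-g}\|\xi_{m_j}-q\|^2+\sum_{n\in W_j}O(\alpha_n\beta_n+n^{-g}e_n).
\]
The right side tends to zero. Thus $\langle Bq,v-q\rangle\le0$ for all $q\in\cF$, and $v\in\Omega$.

\textbf{Step 2.} \emph{An auxiliary iteration for $T$ with larger steps.}
Let $g<g^*$. Fix a point of $\Omega$ and translate it to the origin. Put $D=\{x\in C:\|x\|\le1\}$, so that $T(D)\subset D$. With $c=\theta g^*\le b<1$, define
\[
t_n=n^{-c},\qquad\eps_n=\beta_n/t_n\le1,\qquad k_n=\alpha_n/\eps_n=n^{-c-g}\ge1/n .
\]
By the definition of $g^*$,
\begin{equation}\label{ex}
t_n\le t_n^{1/\theta}=n^{-g^*},\qquad\eps_nn^{-d}\le\beta_nn^{-g^*}=o(\alpha_n).
\end{equation}
Let $h_1=0$ and $h_{n+1}=\Psi_nh_n$, where
\[
\Psi_nh=(1-k_n)TP_D[h-t_nB(\eps_nh)],\qquad h\in D .
\]
The mapping $h\mapsto h-t_nB(\eps_nh)=(1-\beta_n)h+t_nS(\eps_nh)$ is nonexpansive. So $\Psi_n:D\to D$ is $(1-k_n)$-Lipschitzian. Also $\sup_{h\in D}\|\Psi_{n+1}h-\Psi_nh\|=O(t_n/n)$. Therefore
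\[
(n+1)\|h_{n+2}-h_{n+1}\|\le n\|h_{n+1}-h_n\|+O(n^{-c}).
\]
As $c<1$, we obtain $\|h_{n+1}-h_n\|=O(t_n)$, and hence $\|h_n-Th_n\|=O(t_n)$.

Since $0\in\Omega$, we have $\langle B0,q\rangle\ge0$ for $q\in\cF$. By monotonicity and \eqref{eb},
\begin{equation}\label{key}
-\langle B(\eps_nh_n),h_n\rangle\le-\langle B0,h_n\rangle\le\|B0\|\dist(h_n,\cF)=O(n^{-g^*}).
\end{equation}
It follows that $\|h_{n+1}\|^2\le(1-k_n)\|h_n\|^2+O(t_nn^{-g^*})$. The last term is $o(k_n)$. Lemma \ref{L1}, with $k_n$ in place of $\alpha_n$, gives $h_n\to0$.

\textbf{Step 3.} \emph{Verification of} (M1).
Let $q_1=0$ and
\[
q_{n+1}=(1-\alpha_n)P_DT_nP_D[q_n-\beta_nBq_n].
\]
We compare $q_n$ with the common fixed point $0$ and with $h_n$ at the same time, using the quadratic form
\[
Q_n(x,h)=(1-\eps_n)\|x\|^2+\eps_n\|x-h\|^2\ge\|x-\eps_nh\|^2 .
\]
The difference $T_n-T$ will enter only with the weight $\eps_n$. For fixed $n$, put
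\[
m=\eps_nh_n,\qquad x'=q_n-\beta_nBq_n,\qquad h'=h_n-t_nBm .
\]
Expanding, and using $\eps_nt_n=\beta_n$, we find
\[
Q_n(x',h')=Q_n(q_n,h_n)-2\beta_n\langle Bq_n-Bm,q_n-m\rangle-2\beta_n(1-\eps_n)\langle Bm,h_n\rangle+O(\beta_nt_n).
\]
By monotonicity, \eqref{ex} and \eqref{key}, this is at most $Q_n(q_n,h_n)+o(\alpha_n)$.

Next put $x''=P_DT_nP_Dx'$ and $h''=TP_Dh'\in D$. Then $\|x''\|\le\|x'\|+a_n$ and $\|x''-h''\|\le\|x'-h'\|+\kappa n^{-d}$. By \eqref{ex},
\[
Q_n(x'',h'')\le Q_n(x',h')+O(a_n)+o(\alpha_n).
\]
Finally, $q_{n+1}=(1-\alpha_n)x''$ and $h_{n+1}=(1-k_n)h''$. So
\[
Q_n(q_{n+1},h_{n+1})\le(1-\alpha_n)^2Q_n(x'',h'')+4\eps_nk_n\|h''\| .
\]
The last term is $o(\alpha_n)$ by Step 2. Passing from $Q_n$ to $Q_{n+1}$ costs $O(\eps_n-\eps_{n+1})$, which is summable. Altogether,
\[
Q_{n+1}(q_{n+1},h_{n+1})\le(1-\alpha_n)Q_n(q_n,h_n)+\delta_n
\]
with $\{\delta_n\}$ negligible. By Lemma \ref{L1}, $q_n-\eps_nh_n\to0$, and so $q_n\to0$.

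Both $P_C[q_n-\beta_nBq_n]$ and $U_nq_n$ therefore tend to $0$, and they lie in $D$ for large $n$. For these $n$ we have $q_{n+1}=(1-\alpha_n)U_nq_n$. Thus $\|U_nq_n-q_{n+1}\|=o(\alpha_n)$. This proves (M1), and with it (i).

\textbf{Step 4.} \emph{Failure for $g\ge b/\theta$.}
On $C=[1,2]\times[0,1]$, let $\varphi(s,t)=t^{\theta+1}s^{-\theta}$. This function is convex and has a bounded Hessian. With $r=t/s$,
\[
\nabla\varphi=(-\theta r^{\theta+1},(\theta+1)r^\theta).
\]
For small $\delta>0$, the mapping $T=P_C(I-\delta\nabla\varphi)$ is nonexpansive and lowers the second coordinate by $\delta(\theta+1)r^\theta\ge\delta(t/2)^\theta$. Take $T_n=T$. Then $\cF=[1,2]\times\{0\}$, and \eqref{eb} holds. Let $Sx=x+(0,1)$, $F=I$, $V\equiv(1,0)$ and $\mu=\rho=1$. Then $\Omega=\cF$ and $x^\dagger=(1,0)$.

Suppose $x_n\to x^\dagger$, and let $r_n$ be the value of $r$ at $y_n$. For large $n$ the projections are inactive, and
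\[
x_{n+1}-x_n=\bigl(\delta\theta r_n^{\theta+1},\ \beta_n-\delta(\theta+1)r_n^\theta\bigr)+o(\alpha_n).
\]
Sum over $N\le n<2N$ and use $N\alpha_N\ge1$. For some $\delta'>0$ and all large $N$,
\[
\frac1N\sum r_n^{\theta+1}=o(\alpha_N),\qquad\frac1N\sum r_n^\theta\ge\delta'\beta_N .
\]
Jensen's inequality gives $\beta_N^{1+1/\theta}=o(\alpha_N)$. This forces $g<b/\theta$.

\textbf{Step 5.} \emph{Failure for $d/(\theta+1)<g<b/\theta$.}
In this case $d<(\theta+1)g<b+g$. For $k\ge1$, put
\[
\eps_k=2^{-kd/(\theta+1)},\qquad c_k=\sqrt{1-\eps_k^2},\qquad\omega_k=\eps_k^{\theta-1}.
\]
Let $H$ be the $\ell^2$ sum of planes with coordinates $(u_k,v_k)$, and let
\[
C=\{x\in H:\|x\|\le1,\ |v_k|\le\eps_k\text{ for all }k\}.
\]
Let $T$ act on the $k$th plane by
\begin{equation}\label{fold}
(u,v)\mapsto(1-\omega_k)(-u,v)+\omega_k(-c_k\ell,\eps_k|\ell|),
\end{equation}
where $\ell=u$. Put $T_1=T$. For $2^k\le n<2^{k+1}$, let $T_n$ agree with $T$ on every plane except the $k$th. On that plane, use \eqref{fold} with $\ell=c_ku+(-1)^n\eps_kv$.

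All these mappings are nonexpansive, fix $0$ and map $C$ into $C$. The two values of $\ell$ differ by at most $2\eps_k^2$ on $C$. So $\|T_nx-Tx\|\le2\eps_k^{\theta+1}=O(n^{-d})$.

To check the error bound, write $\|x-Tx\|=r^\theta$. From \eqref{fold},
\[
\sum_ku_k^2\le r^{2\theta},\qquad\sum_k\omega_k^2v_k^2\le2r^{2\theta}.
\]
In particular $\Fix(T)=\cF=\{0\}$. If $r>0$, then
\[
\sum_kv_k^2\le r^{2-2\theta}\sum_{\eps_k\ge r}\omega_k^2v_k^2+\sum_{\eps_k<r}\eps_k^2=O(r^2).
\]
Since $r^\theta\le2$, we get $\|x\|=O(r)$. Thus \eqref{eb} holds.

Take $V=0$, $F=I$, $\mu=1$ and $Sx=x+w$, where $w$ has the component $(0,1/k)$ in the $k$th plane. Then $x^\dagger=0$ and $x_{n+1}=(1-\alpha_n)T_ny_n$. Suppose $x_n\to0$. For large $n$ we have $\|y_n\|\le1/2$, and $y_n$ is obtained from $x_n+\beta_nw$ by truncating each coordinate $v_k$ at $\eps_k$. By \eqref{fold}, every coordinate $v_k$ of $x_{n+1}$ is then at most $\eps_k-\eps_k^\theta/2$.

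Fix a large $k$, and define the functionals $L_n(x)=(-1)^nc_ku_k+\eps_kv_k$, which have norm one. Let $2^k\le n<2^{k+1}$. We have $\eps_k\ge n^{-d/(\theta+1)}$, $k\le\log_2n$, $g>d/(\theta+1)$ and $d<b+g$. Hence
\[
L_n(y_n)-L_n(x_n)\ge\min\{\eps_k\beta_n/k,\ \eps_k^{\theta+1}/2\}\ge\alpha_n .
\]
On the other hand, \eqref{fold} gives, for every $y\in C$,
\[
L_{n+1}(T_ny)=(1-\omega_k)L_n(y)+\omega_k\bigl(c_k^2L_n(y)+\eps_k^2|L_n(y)|\bigr)\ge L_n(y).
\]
Therefore
\[
L_{n+1}(x_{n+1})\ge(1-\alpha_n)\bigl(L_n(x_n)+\alpha_n\bigr)\ge L_n(x_n)+\alpha_n/2 .
\]
Summing over these $n$ and using $\alpha_n\ge1/n$, we get $\|x_{2^{k+1}}\|+\|x_{2^k}\|\ge1/4$. This contradicts $x_n\to0$. Steps 4 and 5 together cover all cases of (ii).
\end{proof}

\begin{remark}
These results relate to earlier ones as follows.
\begin{enumerate}
\item The convergence theorem of \cite{KO} is contained in the case $\tau_+=0$ of Corollary \ref{K1}, since $\nu\le\mu\eta$ when $\eta\le L$. Its condition on $T_{n+1}-T_n$ and its upper bound on $\mu$ are not used. The choices $S=I$ and $T_n=T$ give the schemes of \cite{SKS} and \cite{WX} respectively.

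\item The inequality $\rho\gamma<\mu\eta$ cannot be relaxed to allow equality. For $T_n=V=-I$, $F=S=I$ and $\mu=\rho=1$ on $\mathbb R$, the iteration is $x_{n+1}=-x_n$.

\item Corollary \ref{K1} decides cases outside the classification by $\lim\beta_n/\alpha_n$ used in \cite{CMMY,YCL,MX}. Let $\alpha_n=1/n$. For $\beta_n=(1+\sin\sqrt n)/(2n)$ we have $\tau_-=\tau_+=1/2$, so the method always converges. For $\beta_n=(1+\sin\log n)/(2n)$ we have $\tau_-=0$ and $\tau_+=1$, so it converges exactly when $\Omega_0(\cF)=\Omega_1(\cF)$.

\item If $T_n=T$, then $d$ may be taken arbitrarily large. Theorem \ref{T2} then shows that the familiar condition $\beta_n^{1+1/\theta}/\alpha_n\to0$ is necessary and sufficient for power parameters to work in all problems of this class. For varying mappings, treating $T_n-T$ as a negligible error would require $d>b+g$. Theorem \ref{T2} replaces this by the weaker requirement $d>(\theta+1)g$, and shows that the constant $\theta+1$ is optimal.

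\item Two points are not settled here. Theorem \ref{T2} does not cover the boundary case $g=d/(\theta+1)<b/\theta$. Also, \eqref{V} is a hypothesis of Corollaries \ref{K1} and \ref{K2}, and we do not claim that it is necessary. Theorem \ref{T1} does not use it.
\end{enumerate}
\end{remark}

\end{document}
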